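# THE EXACT REGRET OF THE STOCHASTIC EULER'S HEAVY BALL METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Euler's heavy ball (SEHB) combines momentum with a learning rate controlled by a decreasing energy variable. Its known regret bounds contain the reciprocal of this energy, which can be exponentially large. In this paper we determine the minimax regret of SEHB over all deterministic rules for choosing learning rates and momentum coefficients in $[0,\Gamma]$, including adaptive and element-wise rules. For losses in $[0,M]$ and energy shift $c$, there is a sharp threshold $\Gamma_*=\sqrt{1+M/c}$. Below it, every rule has linear regret. At and above it, the minimax regret is $\Theta(\sqrt{T\ln T})$. On a $d$-dimensional box of side $D$, with partial derivatives bounded by $L$ and $M\ge dLD$, it equals
$$dLD\sqrt{\frac{T\ln T}{6\pi\ln\Gamma}}+O(\sqrt T).$$
An explicit rule attains this value with no assumption on the energy or the iterates.

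## 1 INTRODUCTION

Momentum (Polyak, 1964) and adaptive learning rates are two standard additions to gradient descent. Methods that combine them are often analyzed by their regret, for which projected gradient descent sets the benchmark $O(\sqrt T)$ (Zinkevich, 2003). Adam can have linear regret (Reddi et al., 2018), while its variant AMSGrad meets the benchmark even with constant momentum (Alacaoglu et al., 2020).

AEGD (Liu & Tian, 2020) adapts the learning rate through a decreasing vector $r_t$, called the energy. SEHB (Anonymous, n.d.) adds heavy ball momentum to AEGD. Theorem 1 of the SEHB paper assumes bounded iterates, learning rates $\eta/\sqrt t$ and geometrically decaying momentum. It states a regret bound of order $\sqrt T\sum_i 1/r_{T+1,i}$, and its Corollary 1 infers that the average regret is $O(1/\sqrt T)$.

The closest later result is due to Liu & Tian (2022a), who study the same recursion with constant parameters under the name AEGDM. Their bound has order $(T\sum_i 1/(\eta r_{T,i}))^{1/2}$, and they obtain a similar bound for the variant SGEM (Liu & Tian, 2022b). Such bounds say little unless the energy is controlled. Liu & Tian (2022a, Remark 4.4) point this out and ask when the average regret can fail to vanish.

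SEHB spends energy whenever it moves, so the question is related to learning with limited movement. Chen et al. (2020) find the minimax rate when the number of moves is limited, and Wang et al. (2021) do so when their total length is limited. In SEHB the price of a move also depends on the stored momentum, and this changes the answer.

In this paper, we replace the energy-dependent bound by matching upper and lower bounds in terms of the problem constants alone. We first show that sublinear regret is possible exactly when the momentum coefficient may reach $\Gamma_*>1$. We then find the optimal regret, including its leading constant. The optimal rule chooses parameters element-wise, so we also give rules that share them across coordinates. Finally, a short example shows that Corollary 1 of the SEHB paper is false under its own hypotheses.

## 2 NOTATION AND PRELIMINARIES

**Notation.** Operations on vectors are element-wise, and $\theta_{t,i}$ is coordinate $i$ of $\theta_t$. We write $z_\pm=\max\{\pm z,0\}$ and set $\operatorname{sgn}0=1$. Asymptotic notation refers to $T\to\infty$ with $d,D,L,M,c,\Gamma$ fixed, and is uniform over loss sequences. The symbol $\tilde O$ also hides a fixed power of $\ln T$.

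**Online convex optimization framework.** The feasible set is $\mathcal F=[-D/2,D/2]^d$, and $\theta_1=0$. A loss is *admissible* if it is a differentiable convex function $f:\mathcal F\to[0,M]$ with $\|\nabla f\|_\infty\le L$. Here $D,L,M>0$. The regret is
$$R(T)=\sum_{t=1}^Tf_t(\theta_t)-\min_{\theta\in\mathcal F}\sum_{t=1}^Tf_t(\theta).$$

**Euler's heavy ball.** Fix $c>0$ and let $g_t=\sqrt{f_t(\theta_t)+c}$. Starting from $v_1=0$ and $r_{1,i}=g_1$, SEHB performs
$$G_t=\frac{\nabla f_t(\theta_t)}{2g_t},\quad r_{t+1}=\frac{r_t}{1+2\eta_tG_t^2},\quad v_{t+1}=\gamma_tv_t+G_t,\quad \theta_{t+1}=\Pi_{\mathcal F}(\theta_t-2\eta_tr_{t+1}v_{t+1}).\tag{1}$$
The original method omits the projection $\Pi_{\mathcal F}$. Our lower bounds allow it, and our optimal rule never uses it.

A *$\Gamma$-tuning* is a deterministic rule that chooses $\eta_t\in[0,\infty)^d$ and $\gamma_t\in[0,\Gamma]^d$ from $T$, the problem constants and $f_1,\dots,f_t$. It is *scalar* if all coordinates share the same parameters. The minimax regret of SEHB is
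$$R^*_\Gamma(T)=\inf_{\Gamma\text{-tunings}}\ \sup_{\text{admissible }f_1,\dots,f_T}R(T).$$

## 3 ALGORITHM AND CONVERGENCE ANALYSIS

We describe the optimal tuning and then state the results. The proofs are in Appendix A.

### 3.1 Algorithm

Put $\Gamma_*=\sqrt{1+M/c}$. Fix a coordinate $i$, and rescale its variables as
$$x_t=\frac{2\theta_{t,i}}D,\quad h_t=\frac{\partial_if_t(\theta_t)}L,\quad b_t=\frac{\sqrt c}{g_t},\quad m_t=\frac{2\sqrt c\,v_{t,i}}L,\quad \rho_t=\frac{4\sqrt c\,r_{t,i}}{LD}.$$
Then $x_t,h_t\in[-1,1]$ and $b_t\in[1/\Gamma_*,1]$. Dropping the index $i$, we have $m_{t+1}=\gamma_tm_t+b_th_t$.

The energy needed for a given move is inversely proportional to $|m_{t+1}|$. Our rule therefore holds gradients in a buffer while it amplifies the momentum, and releases them once moving is cheap. The buffer resembles error feedback (Seide et al., 2014). Its sign triggers a momentum restart, in the spirit of O'Donoghue & Candès (2015).

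The released gradients $u_t$ determine a target $p_t$. Let $\Psi(U,V)=\mathbb E|U+\sqrt VZ|$, where $Z$ is standard normal. For a parameter $\nu\ge0$, define
$$U_t=\sum_{s<t}u_s,\quad V_t=T+\nu(T+1-t),\quad p_t=-\partial_U\Psi(U_t,V_t),\quad q_t=\partial_U^2\Psi(U_t,V_t).\tag{2}$$
This is the Gaussian form of the potential of Cover (1965). Zhang et al. (2022) enlarge the diffusivity of a potential to pay for movement, and $\nu$ plays that role here.

For $\Gamma\ge\Gamma_*$, set
$$\zeta=\frac1{\Gamma-1},\quad n=\lceil\log_\Gamma(\sqrt T\ln^2T)\rceil,\quad a=\frac{n+1+\Gamma^2\zeta}3,\quad \nu=2a+1,\quad P=\Gamma^n+\zeta.$$

**Algorithm 1** (SEHB with amplification and restarts, run in each coordinate). Set $y_1=0$. For $t=1,\dots,T$:

1. Set $w_t=y_t+h_t$.
2. If $y_tw_t>0$, set $\gamma_t=\Gamma$. Otherwise set $\gamma_t=0$ and call round $t$ a *restart*. Compute $m_{t+1}$.
3. If $|m_{t+1}|\ge P$, call round $t$ *active* and set $u_t=\operatorname{sgn}(w_t)(|w_t|-a)_+$. Otherwise set $u_t=0$.
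4. Set $y_{t+1}=w_t-u_t$ and compute $p_{t+1}$ by (2).
5. Set $x_{t+1}=\min\{x_t,p_{t+1}\}$ if $u_t>0$, $x_{t+1}=\max\{x_t,p_{t+1}\}$ if $u_t<0$, and $x_{t+1}=x_t$ if $u_t=0$.
6. Let $\ell=D|x_{t+1}-x_t|/2$. Carry out this move through (1), with $\eta_{t,i}=0$ if $\ell=0$, and otherwise
$$\eta_{t,i}=\frac{\ell}{2\left(r_{t,i}|v_{t+1,i}|-\ell G_{t,i}^2\right)}.\tag{3}$$

We prove that the denominator in (3) is positive whenever $T$ exceeds a constant.

### 3.2 Convergence Analysis

**Theorem 1.** Let $\Gamma_*=\sqrt{1+M/c}$.

(a) If $0\le\Gamma<\Gamma_*$, then $R_\Gamma^*(T)=\Theta(T)$.

(b) If $\Gamma\ge\Gamma_*$, then for all sufficiently large $T$, Algorithm 1 is a $\Gamma$-tuning whose iterates stay in $\mathcal F$ without projection. On every admissible sequence,
$$R(T)\le dLD\sqrt{\frac{T\ln T}{6\pi\ln\Gamma}}+O(\sqrt T).$$

(c) If $\Gamma\ge\Gamma_*$, then
$$R^*_\Gamma(T)\ge\min\{M,dLD\}\sqrt{\frac{T\ln T}{6\pi\ln\Gamma}}-O(\sqrt T).$$

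The bounds in (b) and (c) match when $M\ge dLD$. This condition says that every linear loss with gradient bound $L$ is admissible after adding a constant.

**Corollary 1.** A $\Gamma$-tuning with vanishing worst-case average regret exists if and only if $\Gamma\ge\Gamma_*$. In that case one tuning, which does not know $T$, achieves
$$\frac{R(T)}T=O\left(\sqrt{\frac{\ln T}T}\right).$$
For no fixed $\Gamma$ does a $\Gamma$-tuning achieve $O(1/\sqrt T)$.

Algorithm 1 is scalar when $d=1$. The next result treats scalar parameters in every dimension.

**Theorem 2.** Consider (1), including the projection.

(a) If $\Gamma\ge\Gamma_*$, a scalar $\Gamma$-tuning achieves $R(T)=O(T^{2/3})$. Hence $\Gamma_*$ is also the exact threshold for scalar tunings.

(b) If $\Gamma>\Gamma_*$, a randomized scalar rule with $\gamma_t\in[0,\Gamma]$ achieves $\mathbb ER(T)=O(\sqrt{T\ln T})$ on every fixed admissible sequence.

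**Remark.** These results hold for every fixed $c>0$, including the default $c=1$. The threshold is the largest possible ratio $g_{t-1}/g_t$, which the momentum coefficient must reach to undo the unequal weights $1/g_t$. The logarithm is the price of changing direction. After a reversal, the momentum needs about $\frac12\log_\Gamma T$ rounds to grow enough for moves to be affordable again.

## 4 EXAMPLE

We examine the original schedule, without projection. Take $d=c=1$, $\mathcal F=[-1,1]$, $\gamma_t=0$ and $\eta_t=\eta/\sqrt t$ with $0<\eta\le1/4$. Let $\phi(z)=2+z$ for $z\ge-1$ and $\phi(z)=\exp(z+1)$ otherwise. The losses are $f_t(\theta)=\phi(h_t\theta)$ with $h_t=\pm1$.

While $\theta_t\in\mathcal F$, we have $1/4\le|G_t|\le1/\sqrt8$. Since $r_t\le\sqrt3$, every step is shorter than $1/3$. Also,
$$r_{t+1}\le \frac{r_t}{1+\eta/(8\sqrt t)},\qquad|\theta_{t+1}-\theta_t|=\frac{r_t-r_{t+1}}{|G_t|}\le4(r_t-r_{t+1}).$$

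First play $h_t=\operatorname{sgn}\theta_t$. This keeps $|\theta_t|\le1/3$, and $r_{t_0}\le1/12$ at some finite time $t_0$. From then on play $h_t=1$. The remaining movement is at most $1/3$, so $|\theta_t|\le2/3$ forever. Comparison with $\theta=-1$ gives
$$R(T)\ge (T-t_0)/3-2t_0.$$

The losses are convex, and $\sqrt{f_t+c}$ is bounded on $\mathcal F$ and has bounded derivative on $\mathbb R$. The iterates are bounded too. Thus the hypotheses of Corollary 1 of the SEHB paper hold, but its conclusion fails. The factor $1/r_{T+1}$ in that paper's Theorem 1 is $\exp(\Omega(\sqrt T))$ here.

## 5 CONCLUSION

SEHB can be tuned to have sublinear worst-case regret exactly when its momentum coefficient may reach $\sqrt{1+M/c}$. The optimal regret then exceeds that of projected gradient descent by a factor of order $\sqrt{\ln T}$. These are worst-case results, and we make no claim about performance on neural networks.

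Some questions remain. For deterministic scalar tunings with $d\ge2$, our bounds leave the rate between $\sqrt{T\ln T}$ and $T^{2/3}$. Our lower bounds do not cover negative momentum, or randomized rules facing a sequence fixed in advance.

## REFERENCES

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. In *ICML*, 2020.

Anonymous. A new variant of stochastic heavy ball optimization method for deep learning. Manuscript under double-blind review, n.d.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012.

L. Chen, Q. Yu, H. Lawrence, and A. Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. In *NeurIPS*, 2020.

T. M. Cover. Behavior of sequential predictors of binary sequences. In *Transactions of the Fourth Prague Conference on Information Theory*, 1965.

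H. Liu and X. Tian. AEGD: Adaptive gradient descent with energy. arXiv:2010.05109, 2020.

H. Liu and X. Tian. An adaptive gradient method with energy and momentum. *Annals of Applied Mathematics*, 38(2):183–222, 2022a.

H. Liu and X. Tian. SGEM: Stochastic gradient with energy and momentum. arXiv:2208.02208, 2022b.

B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Foundations of Computational Mathematics*, 15, 2015.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4, 1964.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In *Interspeech*, 2014.

G. Wang, Y. Wan, T. Yang, and L. Zhang. Online convex optimization with continuous switching constraint. arXiv:2103.11370, 2021.

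Z. Zhang, A. Cutkosky, and I. C. Paschalidis. Optimal comparator adaptive online learning with switching cost. arXiv:2205.06846, 2022.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## APPENDIX

## A CONVERGENCE PROOF

For each coordinate, define
$$\mathrm{Reg}=\sum_{t=1}^Th_tx_t+\Big|\sum_{t=1}^Th_t\Big|.$$
Convexity gives
$$R(T)\le\frac{LD}2\sum_{i=1}^d\mathrm{Reg}_i,\quad\text{with equality for affine losses.}\tag{4}$$
In the lower bounds, we choose $f_t$ after inspecting $\theta_t$ and $v_t$. Since the tuning is deterministic, this defines a fixed loss sequence.

**Lemma 1.** Let $\kappa=4c/(LD)$. The sequence $\rho_t$ is positive and nonincreasing, with $\kappa\le\rho_1\le\Gamma_*\kappa$. Moreover,
$$m_{t+1}(x_{t+1}-x_t)\le0,\qquad b_t^2h_t^2|x_{t+1}-x_t|\le(\rho_t-\rho_{t+1})|m_{t+1}|,\tag{5}$$
and $x_{t+1}=x_t$ if $m_{t+1}=0$.

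Conversely, suppose $m_{t+1}\ne0$. Consider a move of length $\Delta$ in direction $-m_{t+1}$ that stays in $[-1,1]$. If its cost $b_t^2h_t^2\Delta/|m_{t+1}|$ is less than $\rho_t$, then (3) realizes the move, and $\rho$ decreases by exactly this cost.

*Proof.* The claims on $\rho_t$ follow from (1) and $\sqrt c\le g_1\le\sqrt{M+c}$. Before projection, $\theta$ moves in direction $-v_{t+1}$ by $\ell=2\eta_tr_{t+1}|v_{t+1}|$. Also $r_t-r_{t+1}=2\eta_tr_{t+1}G_t^2$. Hence
$$G_t^2\ell=(r_t-r_{t+1})|v_{t+1}|.$$
Projection can only shorten the move, so rescaling gives (5).

For the converse, the cost condition says that $r_t|v_{t+1}|>\ell G_t^2$ with $\ell=D\Delta/2$. Substituting (3) in (1) gives $r_{t+1}=r_t-\ell G_t^2/|v_{t+1}|$ and a move of length $\ell$. □

**Lemma 2.** Consider (2) for any sequence $u_t$ and any $\nu\ge0$ with $\max_t|u_t|+\nu=O(\ln T)$. Then $|p_t|\le1$, $0<q_t\le T^{-1/2}$, and
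$$p_{t+1}=p_t-q_tu_t+\tilde O(1/T),\qquad q_{t+1}=q_t+\tilde O(1/T),\tag{6}$$
$$\sum_{t=1}^Tu_tp_t+|U_{T+1}|=\sqrt{\frac{2\nu T}\pi}+\frac12\sum_{t=1}^Tq_t(u_t^2-\nu)+O(\sqrt T).\tag{7}$$

*Proof.* Differentiation gives
$$\partial_U\Psi=\operatorname{erf}\Big(\frac U{\sqrt{2V}}\Big),\qquad\partial_U^2\Psi=\sqrt{\frac2{\pi V}}\exp\Big(-\frac{U^2}{2V}\Big),\qquad\partial_V\Psi=\frac12\partial_U^2\Psi.$$
Since $V_t\ge T$, the bounds on $p_t$ and $q_t$ follow. For $V\ge T$, both $\partial_U^3\Psi$ and $\partial_U^4\Psi$ are $O(1/T)$, uniformly in $U$. Taylor's theorem, applied first in $U$ and then in $V$, gives (6) and
$$\Psi(U_{t+1},V_{t+1})-\Psi(U_t,V_t)=-p_tu_t+\tfrac12q_t(u_t^2-\nu)+\tilde O(1/T).$$
Sum over $t$, and use $\Psi(0,V_1)=\sqrt{2(\nu+1)T/\pi}$ and $0\le\Psi(U,T)-|U|\le\sqrt T$. This gives (7). □

We will apply the lemma twice, both times with $\nu=\frac13\log_\Gamma T+O(\ln\ln T)$. For such $\nu$,
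$$\frac12\sqrt{\frac{2\nu T}\pi}=\sqrt{\frac{T\ln T}{6\pi\ln\Gamma}}+O(\sqrt T).\tag{8}$$

### A.1 Proof of Theorem 1(a)

The bound $R(T)\le MT$ is immediate. For the lower bound we use affine losses that depend only on the first coordinate.

**Losses that keep the momentum small.** Choose $\lambda\in(\Gamma/\Gamma_*,1)$. Then choose $\epsilon\in(0,1]$ so small that $\epsilon LD\le M$ and
$$\Gamma b_{\rm hi}\le\lambda b_{\rm lo},\quad\text{where}\quad b_{\rm lo}=\sqrt{\frac c{c+\epsilon LD}},\quad b_{\rm hi}=\sqrt{\frac c{c+M-\epsilon LD}}.$$
For a slope $|h|\le\epsilon$, the *low loss* is $LD(\epsilon+hx)/2$ and the *high loss* is $M-LD(\epsilon-hx)/2$. Both are admissible. A low loss has $b_t\ge b_{\rm lo}$, and a high loss has $b_t\le b_{\rm hi}$.

A *pair of sign* $\sigma\in\{\pm1\}$ is a low loss of slope $-\sigma\lambda\epsilon$ followed by a high loss of slope $\sigma\epsilon$. Suppose consecutive pairs of sign $\sigma$ start from $\sigma m\le0$. By induction, $\sigma m\le0$ after every low loss and $\sigma m\le b_t\epsilon$ after every high loss. The induction step is $\Gamma b_{\rm hi}\epsilon-\lambda b_{\rm lo}\epsilon\le0$.

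During these pairs, a move in direction $-\sigma$ can therefore follow only a high loss. By (5), its length is at most $\Gamma_*(\rho_t-\rho_{t+1})/\epsilon$. Over the whole run, such moves have total length at most
$$C_0=\Gamma_*^2\kappa/\epsilon.$$

Put $\delta=(1-\lambda)\epsilon$. A pair starting in round $t$ has total slope $\delta\sigma$. Since $\sigma x_{t+1}\ge\sigma x_t$, it also satisfies $h_tx_t+h_{t+1}x_{t+1}\ge\delta\sigma x_t$. A *single of sign* $\sigma$ is one low loss of slope $\delta\sigma$, which contributes exactly $\delta\sigma x_t$. We call singles and pairs *steps*.

**The adversary.** For large $T$, put
$$C=\lceil C_0\rceil+1,\quad B=\Big\lfloor\frac T{200C^2}\Big\rfloor\ge2,\quad K=4BC,\quad\tau=\frac{B-1}{4K}\in\Big[\frac1{32C},\frac14\Big].$$
Let step $j$ have sign $\sigma_j$ and start at position $z_j$. Define $N_j=\sum_{l<j}\sigma_l$ and $e_j=z_j+N_j/K$. Stop after step $J$ as soon as $|N_{J+1}|=K$ or $J=\lfloor T/2\rfloor$, and use zero losses afterwards. The shifted position $e_j$ and the stopping rule come from Chen et al. (2020).

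Until stopping, play in episodes. At the start of an episode, choose $\sigma$ with $\sigma m\le0$. If $\sigma e_j\le-\tau$, play one single of sign $-\sigma$. Otherwise play $B$ pairs of sign $\sigma$.

**The regret.** We have $\sum_j\sigma_jN_j=(N_{J+1}^2-J)/2\le K|N_{J+1}|/2$. Therefore
$$\frac{\mathrm{Reg}}\delta\ge\sum_{j=1}^J\sigma_jz_j+|N_{J+1}|\ge\sum_{j=1}^J\sigma_je_j+\frac{|N_{J+1}|}2.$$

A single contributes at least $\tau$ to the last sum. In an episode of pairs, let $\mu$ be the total movement in direction $-\sigma$. After $l$ pairs, $\sigma e\ge-\tau+l/K-\mu$. A complete episode thus contributes at least
$$B\Big(-\tau+\frac{B-1}{2K}\Big)-B\mu=B\tau-B\mu.$$
A final episode cut short after $l$ pairs contributes at least $-l\tau-B\mu\ge l\tau-B-B\mu$. The values of $\mu$ sum to at most $C_0$, so
$$\mathrm{Reg}/\delta\ge J\tau+|N_{J+1}|/2-BC.$$

If $|N_{J+1}|=K$, the middle term is $2BC$. Otherwise $J\ge T/3$, and $J\tau\ge T/(96C)\ge2BC$. In both cases $\mathrm{Reg}\ge\delta BC=\Omega(T)$, and (4) completes the proof. □

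### A.2 Proof of Theorem 1(b)

We first study steps 1–5 of Algorithm 1 for arbitrary $h_t\in[-1,1]$, $b_t\in[1/\Gamma,1]$ and $x_1\in[-1,1]$. We then check that the energy suffices for step 6.

**Lemma 3.** The following hold.

(i) If $w_t\ne0$, then $\operatorname{sgn}(w_t)m_{t+1}\ge b_t|w_t|$.

(ii) If round $t-1$ is active and round $t$ is not a restart, then round $t$ is active.

(iii) $|w_t|\le3a$ for all $t$.

*Proof.* (i) Let $\sigma=\operatorname{sgn}w_t$. At a restart, $\sigma y_t\le0$, so $\sigma m_{t+1}=b_t\sigma h_t\ge b_t|w_t|$. This includes $t=1$. Otherwise, $y_t$ and $w_{t-1}$ have sign $\sigma$, and $|w_{t-1}|\ge|y_t|>0$. Induction and $\Gamma b_{t-1}\ge1\ge b_t$ give
$$\sigma m_{t+1}\ge\Gamma b_{t-1}|y_t|+b_t\sigma h_t\ge b_t|w_t|.$$

(ii) Without a restart, $|m_{t+1}|\ge\Gamma|m_t|-1$. Equivalently,
$$|m_{t+1}|-\zeta\ge\Gamma(|m_t|-\zeta).\tag{9}$$
Hence $|m_t|\ge P$ implies $|m_{t+1}|\ge P$.

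(iii) Suppose $|w_t|\ge3a-1=n+\Gamma^2\zeta$. Whenever $|w_j|>1$, round $j$ is not a restart, $j\ge2$, and $|w_{j-1}|\ge|w_j|-1$. Since $\Gamma^2\zeta\ge4$, it follows that $t>n$, that rounds $t-n+1,\dots,t$ are not restarts, and that $|w_{t-n}|\ge\Gamma^2\zeta$.

By (i), $|m_{t-n+1}|\ge\Gamma\zeta=1+\zeta$. Applying (9) $n$ times shows that round $t$ is active, so $|y_{t+1}|\le a$. Thus $|y_{t+1}|\le3a-1$ in every case, which gives $|w_{t+1}|\le3a$. Finally, $|w_1|\le1$. □

In particular, $|u_t|\le3a$ and Lemma 2 applies.

**Lemma 4.** There are $\xi_t\ge0$ with $\sum_t\xi_t=\tilde O(1)$ such that $|x_{t+1}-x_t|\le q_t|u_t|+\xi_t$.

*Proof.* Let $\delta_t=p_{t+1}-p_t+q_tu_t$ and $E_t=|x_t-p_t|$. Put $\xi_t=E_t-E_{t+1}+|\delta_t|$. By (6), $\sum_t\xi_t\le E_1+\sum_t|\delta_t|=\tilde O(1)$.

Write $z=x_t-p_t-\delta_t$. Then $x_t-p_{t+1}=z+q_tu_t$ and $\xi_t\ge|z|-E_{t+1}$. If $u_t=0$, there is no move and $E_{t+1}=|z|$, so $\xi_t\ge0$. If $u_t>0$, then $E_{t+1}=(z+q_tu_t)_-\le z_-$, so $\xi_t\ge z_+$. The move has length $(z+q_tu_t)_+\le q_tu_t+\xi_t$. The case $u_t<0$ is symmetric. □

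**Lemma 5.** $\sum_tq_t(w_t^2-y_{t+1}^2-\nu)\le\tilde O(1)$.

*Proof.* Regard round $0$ as inactive, and define
$$\psi_t=\begin{cases}2a(a-|y_t|)&\text{if round }t-1\text{ is active},\\2a(a+|y_t|)&\text{otherwise.}\end{cases}$$
Then $0\le\psi_t\le8a^2$. We claim that
$$w_t^2-y_{t+1}^2\le2a+1+\psi_t-\psi_{t+1}.\tag{10}$$

Suppose $u_t=0$, so that $y_{t+1}=w_t$ and the left side is zero. If round $t-1$ is inactive, or both rounds are active, then $\psi_{t+1}-\psi_t\le2a|h_t|\le2a$. In the remaining case, Lemma 3(ii) shows that round $t$ is a restart. Then $|y_t|+|w_t|=|h_t|$, and again $\psi_{t+1}-\psi_t\le2a$.

Suppose $u_t\ne0$, so that $|y_{t+1}|=a$ and $\psi_{t+1}=0$. If round $t-1$ is active, then $|w_t|\le a+1$ and the left side is at most $2a+1$. Otherwise Lemma 3(iii) gives
$$w_t^2-a^2=(|w_t|-a)(|w_t|+a)\le2a(|y_t|+1+a)=\psi_t+2a.$$

This proves (10). Since $\nu=2a+1$, summation by parts bounds the sum in the lemma by
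$$q_1\psi_1+\sum_{t=2}^T(q_t-q_{t-1})\psi_t,$$
which is $\tilde O(1)$ by (6). □

**The energy suffices.** We have $|u_t|=|w_t|-|y_{t+1}|\le1+|y_t|-|y_{t+1}|$, so $\sum_t|u_t|\le T$. By Lemma 4, the total movement is at most $\sqrt T+\tilde O(1)\le2\sqrt T$ for large $T$.

Every move occurs in an active round and, by Lemma 3(i), has direction $-m_{t+1}$. It stays in $[-1,1]$ because $|p_{t+1}|\le1$. The costs in Lemma 1 therefore sum to at most
$$2\sqrt T/P\le2/\ln^2T.\tag{11}$$
For large $T$ this is less than $\kappa\le\rho_1$. By induction on $t$, Lemma 1 shows that (3) realizes every move without projection.

**The regret.** Since $h_t=w_t-y_t$ and $w_t=u_t+y_{t+1}$,
$$h_tx_t=u_tx_{t+1}+w_t(x_t-x_{t+1})+y_{t+1}x_{t+1}-y_tx_t.$$
Step 5 and (6) give
$$u_tx_{t+1}\le u_tp_{t+1}=u_tp_t-q_tu_t^2+\tilde O(1/T).$$
Also $\sum_th_t=U_{T+1}+y_{T+1}$. Summing and using Lemmas 3(iii) and 4, we obtain
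$$\mathrm{Reg}\le\sum_tu_tp_t+|U_{T+1}|+\sum_tq_t\big(|w_t||u_t|-u_t^2\big)+\tilde O(1).$$
Now apply (7), the identity $2|w_t||u_t|-u_t^2=w_t^2-y_{t+1}^2$, and Lemma 5:
$$\mathrm{Reg}\le\sqrt{\frac{2\nu T}\pi}+\frac12\sum_tq_t(w_t^2-y_{t+1}^2-\nu)+O(\sqrt T)\le\sqrt{\frac{2\nu T}\pi}+O(\sqrt T).$$
Equations (4) and (8) finish the proof. □

### A.3 Proof of Theorem 1(c)

Replacing $L$ by $\min\{L,M/(dD)\}$ only restricts the losses, so assume $M\ge dLD$. We use the admissible losses
$$f_t(\theta)=M/2+L\sum_ih_{t,i}\theta_i,\qquad h_{t,i}\in\{\pm1\}.$$
The signs are chosen separately in each coordinate. The argument holds for arbitrary $b_t\in[1/\Gamma_*,1]$, so the coupling of coordinates through $g_t$ does not matter.

In this subsection, set
$$a=\Big\lfloor\tfrac13\log_\Gamma\big(\sqrt T/\ln T\big)\Big\rfloor,\qquad\nu=2a.$$
Use (2) with $u_t=h_t$, and let $e_t=x_t-p_t$. By (7),
$$\mathrm{Reg}\ge\sqrt{\frac{2\nu T}\pi}+\sum_t(h_te_t-aq_t)-O(\sqrt T).\tag{12}$$
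Call $h_te_t-aq_t$ the *surplus* of round $t$. We will make the total surplus at least $-O(\sqrt T)$. By (6),
$$e_{t+1}=e_t+(x_{t+1}-x_t)+q_th_t+\tilde O(1/T).\tag{13}$$

**The adversary.** At the start $s$ of an episode, choose $\sigma\in\{\pm1\}$ with $\sigma m_s\le0$. If $\sigma e_s\le-aq_s$, play $h_s=-\sigma$ and end the episode. Its surplus is nonnegative. Otherwise play a *long episode* with two phases.

1. Let $s'$ be the first time $t>s$ at which $\sigma m_t>0$ or $t=s+a$. Play $h_t=\sigma$ for $s\le t<s'$.
2. Set $\sigma'=\operatorname{sgn}e_{s'}$ if $\sigma m_{s'}>0$, and $\sigma'=\sigma$ otherwise. Play $h_t=\sigma'$ for the next $3a$ rounds.

Consider a complete long episode, and write $q=q_s$. Throughout the episode, $q_t=q+\tilde O(1/T)$.

**The first phase.** As long as $\sigma m_s,\dots,\sigma m_{s+j}\le0$, Lemma 1 shows that the first $j$ moves are in direction $\sigma$ or are zero. Then (13) gives
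$$\sigma e_{s+j}\ge(j-a)q-\tilde O(1/T).\tag{14}$$
The phase has at most $a$ rounds, and $j-2a<0$ for $j<a$. Its surplus is therefore at least
$$q\sum_{j=0}^{a-1}(j-2a)-\tilde O(1/T)=-\frac{3a^2+a}2\,q-\tilde O(1/T).\tag{15}$$

At the end of this phase,
$$\sigma'm_{s'}\le1,\qquad\sigma'e_{s'}\ge-\tilde O(1/T).\tag{16}$$
Indeed, if $\sigma m_{s'}>0$, then $\sigma m_{s'-1}\le0$ forces $|m_{s'}|\le1$, and $\sigma'e_{s'}=|e_{s'}|$. Otherwise $s'=s+a$ and $\sigma'=\sigma$, and (14) applies with $j=a$.

**The second phase.** By (16), every momentum produced in this phase satisfies
$$\sigma'm_{t+1}\le1+\Gamma+\dots+\Gamma^{3a}\le H:=\frac{\Gamma^{3a+1}}{\Gamma-1}.$$
Let $\mu$ be the total movement in direction $-\sigma'$ during the phase. Such a move requires $\sigma'm_{t+1}>0$, so by (5) its length is at most $\Gamma_*^2H(\rho_t-\rho_{t+1})$. Summing over all episodes,
$$\sum\mu\le\Gamma_*^3\kappa H=O(\sqrt T/\ln T).\tag{17}$$

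By (13) and (16), $\sigma'e_{s'+j}\ge jq-\mu-\tilde O(1/T)$ for $0\le j<3a$. The surplus of the phase is thus at least
$$q\sum_{j=0}^{3a-1}(j-a)-3a\mu-\tilde O(1/T)=\frac{3a^2-3a}2\,q-3a\mu-\tilde O(1/T).\tag{18}$$

**The total surplus.** The terms of order $a^2$ in (15) and (18) cancel. A complete long episode therefore has surplus at least $-2a/\sqrt T-3a\mu-\tilde O(1/T)$. There are at most $T/(3a)$ such episodes. An episode cut short at time $T$ has at most $4a$ rounds, each with surplus at least $-2-a$. By (17), the total surplus is at least
$$-\tfrac23\sqrt T-3a\sum\mu-\tilde O(1)=-O(\sqrt T).$$
Insert this in (12) for every coordinate, and use (4) and (8). □

### A.4 Proof of Corollary 1

The negative statements follow from Theorem 1(a) and (c). For $\Gamma\ge\Gamma_*$ we use the doubling trick. Run Algorithm 1 on consecutive epochs of lengths $2^j$, $j\ge j_0$. At the start of each epoch, reset $y$, $U$ and the clock, but keep the state of (1).

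Section A.2 allows any starting point in $[-1,1]$. The incoming momentum is irrelevant, since the first round is a restart. Choose $j_0$ so large that (11) applies to every epoch and $\sum_{j\ge j_0}2/(j\ln2)^2<\kappa$. Then the energy suffices forever.

Epoch $j$ has $\mathrm{Reg}=O(\sqrt{j2^j})$. The same bound holds for an unfinished epoch, because appending zero gradients does not change $\mathrm{Reg}$. Finally, $\mathrm{Reg}$ is subadditive over epochs. Summing gives $R(T)=O(\sqrt{T\ln T})$. □

### A.5 Proof of Theorem 2

Take $\beta\in[1,\Gamma/\Gamma_*]$ and an integer $k\le T$ such that $W:=\sum_{j<k}\beta^j\ge\sqrt{T/k}$. Put $\alpha=\sqrt{k/T}$.

Both rules use disjoint *windows* $\{s,\dots,s+k-1\}$. In a window, set $\gamma_s=0$, and set $\gamma_t=\beta g_{t-1}/g_t\le\Gamma$ in its other rounds. Set $\eta_t=\alpha g_t/(g_1W)$ in the last round of each window, and $\eta_t=0$ at all other times. Define
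$$F_s=\frac1W\sum_{j=0}^{k-1}\beta^{k-1-j}f_{s+j}.$$
The iterate is constant during a window, and in its last round $2g_tv_{t+1}=W\nabla F_s(\theta_s)$. Hence
$$\theta_{s+k}=\Pi_{\mathcal F}\Big(\theta_s-\alpha\frac{r_{s+k}}{g_1}\nabla F_s(\theta_s)\Big).$$

There are at most $T/k$ windows. Each divides each coordinate of $r$ by at most $1+\alpha L^2/(2cW)$. The choice of $W$ then gives $\exp(-L^2/(2c))\le r_{t,i}/g_1\le1$ throughout.

We use the standard bound from the analysis of Zinkevich (2003). Projected gradient descent on an interval of length $D$, with gradients bounded by $L$ and step sizes $\alpha_1\ge\dots\ge\alpha_N>0$, has linearized regret at most $D^2/(2\alpha_N)+L^2\sum_j\alpha_j/2$. Applying it in each coordinate, with $\theta^*$ minimizing $\sum_tf_t$ over $\mathcal F$, gives
$$\sum_{\text{windows}}\big(F_s(\theta_s)-F_s(\theta^*)\big)\le O(\sqrt{T/k}).\tag{19}$$

(a) Take $\beta=1$, $k=\lceil T^{1/3}\rceil$ and consecutive windows, as in mini-batching (Arora et al., 2012). Then $W=k\ge\sqrt{T/k}$. Multiplying (19) by $k$ and bounding the leftover rounds gives $R(T)\le O(\sqrt{kT})+kM=O(T^{2/3})$.

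(b) Take $\beta=\Gamma/\Gamma_*>1$ and $k=1+\lceil\log_\beta T\rceil$, so that $W\ge T$. Mark each round independently with probability $1/k$. Set $\gamma_t=0$ if round $t$ is marked or $t=1$, and $\gamma_t=\beta g_{t-1}/g_t$ otherwise. A window is a marked round followed by $k-1$ unmarked rounds. These windows are disjoint, and each is recognized in its last round.

For $s\le T-k+1$, a window starts at $s$ with probability $k^{-1}(1-1/k)^{k-1}\ge1/(3k)$. This event is independent of $\theta_s$, which depends only on earlier marks. Taking expectations in (19) gives
$$\mathbb E\sum_{s=1}^{T-k+1}\big(F_s(\theta_s)-F_s(\theta^*)\big)\le O(\sqrt{kT}).\tag{20}$$

The total movement satisfies $\sum_t\|\theta_{t+1}-\theta_t\|_1\le d\alpha LT/k=dL\sqrt{T/k}$. Thus, for each $0\le j<k$, the Lipschitz bound gives
$$R(T)\le\sum_{s=1}^{T-k+1}\big(f_{s+j}(\theta_s)-f_{s+j}(\theta^*)\big)+kM+dL^2\sqrt{kT}.$$
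Average over $j$ with weights $\beta^{k-1-j}/W$, and apply (20). This gives $\mathbb ER(T)=O(\sqrt{T\ln T})$. □
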